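\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rf}{\par\medskip\noindent}

\begin{document}

\title{Closed formulas and case distinctions for\\
minimal realizations in Jacobson normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a minimal realization with a prescribed state matrix in
Jacobson normal form can be obtained from the transfer matrix by a single
rational formula. This is possible for all state matrices and all numbers of
inputs and outputs if and only if the degrees of the finite extensions of the
ground field are not all powers of one prime. For such fields, which include
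the rationals, we give a procedure with polynomially many arithmetic
operations and no tests. For the other fields we prove a lower bound on the
number of cases that must be distinguished. The bound is exact if the field is
algebraically closed or if no elementary divisor is repeated.
\end{abstract}

\section{Introduction}

A strictly proper rational matrix $T$ over a field $K$ has a minimal
realization
\begin{equation}\label{real}
  H(sI-F)^{-1}G=T(s),
\end{equation}
which is unique up to a change of basis. Every realization procedure has to
choose such a basis. Ho and Kalman (1966) make the choice by factoring a Hankel
matrix. Kalman (1965) uses partial fractions and Smith--McMillan forms, and
obtains $F$ in complex or real Jordan form. Ito, Schmale and Wimmer (2001)
extend the latter method to all fields, with $F$ in Jacobson normal form. For a
term $hp^{-k}g^T$ of rank one they give $G$ and $H$ by a closed formula. Their
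reduction of $T$ to such terms is of a different nature, since the computation
of a Smith--McMillan form involves a search for pivots. We ask whether the
whole procedure can be improved to a closed formula and, if not, how many cases
have to be distinguished. The normal form $F$ is given in advance, so that
neither the factorization of polynomials nor the determination of the
elementary divisors is at issue.

The closest earlier results suggest that no such formula exists. According to
Hazewinkel and Kalman (1976) and Hazewinkel (1977a, 1977b), minimal systems
with at least two inputs and two outputs admit no continuous canonical form
over $\mathbb R$, and no canonical form that is a morphism of varieties. The
topology behind this obstruction was studied further by Helmke (1985). Normal
forms for reachable pairs with $F$ in Jordan form, depending on discrete
invariants, were given by Hinrichsen and Pr\"atzel-Wolters (1989). A morphism,
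however, must be defined at all points over the algebraic closure of $K$. A
formula for systems over $K$ only needs denominators that do not vanish at
those systems.

We show that the answer depends on the field. Call $K$ \emph{special} if the
degrees of its finite extensions are all powers of one prime. The fields
$\mathbb C$ and $\mathbb R$ are special, and $\mathbb Q$ is not. If $K$ is not
special, then one formula suffices for each $F$, and it can be evaluated with
polynomially many arithmetic operations (Theorem \ref{thmA}). If $K$ is special
we obtain a lower bound on the number of cases (Theorem \ref{thmB}). To
describe it, let $m$ be the smaller of the numbers of inputs and outputs. For
an irreducible polynomial $p$ let $k_1(p)\ge\dots\ge k_m(p)\ge0$ be its
exponents in the elementary divisors of $F$, padded with zeros. If $K$ is
algebraically closed, or if $K$ is special and $F$ has no repeated elementary
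divisor, then the least number of cases is exactly
\begin{equation}\label{count}
  1+\sum_p\#\{(i,j):\ 1\le i<j\le m,\ k_i(p)>k_j(p)\}
\end{equation}
(Theorem \ref{thmC}). This number does not depend on the degrees of the
polynomials $p$, which may be inseparable. We also deduce that the
Hazewinkel--Kalman theorem, read as a statement about rational formulas over
$K$, holds precisely for the special fields (Corollary \ref{corHK}).

Several ideas are borrowed. Roquette (1973) used rootless polynomials of
coprime degrees to prove principal ideal theorems, and the rank one case of our
construction rests on the same device. Lower bounds for the number of local
sections by products of cohomology classes go back to Schwarz (1966), and Smale
(1987) applied them to the branching of algorithms. In place of topology we use
B\'ezout's theorem modulo a prime, following Behrend (1940) and Pfister (1995:
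Chapter 4).

\section{Special fields}

Let $\ell$ be a prime. The field $K$ is \emph{$\ell$-special} if the degree of
every finite extension of $K$ is a power of $\ell$. An algebraically closed
field is $\ell$-special for every $\ell$, a real closed field is $2$-special,
and a separably closed field of characteristic $\ell$ is $\ell$-special. Finite
fields, number fields and rational function fields are not special, since they
have extensions of degrees $2$ and $3$. The two lemmas of this section are
standard, compare Pfister (1995). We include the short proofs.

\begin{lemma}\label{lemab}
The field $K$ is not special if and only if, for some $e\ge1$, there are monic
polynomials of degrees $e$ and $e+1$ without a root in $K$.
\end{lemma}

\begin{proof}
Over an $\ell$-special field the degree of a rootless polynomial is divisible
by $\ell$, so there is no such $e$. Conversely, suppose there is no such $e$.
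The degrees of the nonconstant rootless polynomials are closed under addition.
If their greatest common divisor were $1$ they would include all large
integers. Hence some prime $\ell$ divides all of them, and therefore divides
the degree of every proper finite extension. In a finite Galois extension the
fixed field of a Sylow $\ell$-subgroup must then be $K$. Thus all separable
degrees are powers of $\ell$. If $K$ is imperfect, it has an extension whose
degree is the characteristic. In that case the characteristic is $\ell$, and
the inseparable degrees are powers of $\ell$ as well.
\end{proof}

A form over $K$ is \emph{anisotropic} if its only zero over $K$ is the origin.
Homogenizing a rootless polynomial gives an anisotropic binary form.

\begin{lemma}\label{lemPhi}
Let $b$ be an anisotropic binary form of degree $e\ge 1$. For each $N$ there
are an anisotropic form $\Phi$ on $K^N$, of degree divisible by $e$, and a row
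$\Lambda=(\Lambda_1,\dots,\Lambda_N)$ of forms of degree $\deg\Phi-1$ such that
\[
  \Lambda(x)\,x=\Phi(x).
\]
For fixed $b$, both can be evaluated with $O(N^2)$ ring operations.
\end{lemma}

\begin{proof}
Write $b(x,y)=xb_1(x,y)+yb_2(x,y)$ with forms $b_1,b_2$. For $N=2$ take
$\Phi=b$ and $\Lambda=(b_1,b_2)$. To pass from $N$ to $2N$, let $x',x''\in K^N$
and $z=(\Phi(x'),\Phi(x''))$, and take the form $b(z)$ and the row
$\bigl(b_1(z)\Lambda(x'),\,b_2(z)\Lambda(x'')\bigr)$. For other values of $N$
set the surplus variables equal to zero.
\end{proof}

We use the letters $\Phi$ and $\Lambda$ for every $N$.

\section{Notation}

Transfer matrices are strictly proper and of size $q\times t$, and
$m=\min(q,t)$. The coefficients $M_i$ in $T=\sum_{i\ge1}M_is^{-i}$ are the
Markov parameters. We write $\pi_-$ for the strictly proper part of a rational
matrix, and $e_i$ for the unit vectors.

Let $p\in K[s]$ be monic and irreducible of degree $d$, and put $L_p=K[s]/(p)$.
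The Jacobson block of $p^k$ is
\[
  J(p^k)=I_k\otimes C(p)+N_k\otimes e_de_1^T .
\]
Here $N_k$ is the upper shift matrix, and $C(p)$ is the companion matrix with
ones on its superdiagonal. The block has minimal polynomial $p^k$, and its last
unit vector is cyclic. Throughout, $F\in K^{n\times n}$ is in Jacobson normal
form, that is, block diagonal with such blocks. The blocks belonging to $p$ are
\[
  J(p^{k_1}),\dots,J(p^{k_r}),\qquad k_1\ge\dots\ge k_r\ge1 .
\]
The dependence of $d$, $r$ and $k_j$ on $p$ is not shown. The list of the
degrees $d$ with their exponents $k_j$ is the \emph{type} of $F$.

Let $\cT(F)$ be the set of all $T$ that have a minimal realization with state
matrix $F$. We always assume $r\le m$ for each $p$, which is the condition for
$\cT(F)$ to be nonempty, and we put $k_j=0$ for $r<j\le m$. The letter $f$
ranges over the distinct elementary divisors of $F$. For $f=p^k$ define
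\[
  B_f=\{j:k_j=k\},\qquad \mu_f=\#B_f,\qquad \nu_f=\#\{j\le m:k_j<k\},
\]
and set
\[
  D(F)=\sum_f\mu_f\nu_f .
\]
The number in \eqref{count} is $1+D(F)$.

\subsection*{Formulas}

A \emph{polynomial function} of $T$ is a polynomial over $K$ in finitely many
entries of the Markov parameters. On $\cT(F)$ we could equally use the
coefficients of the polynomial matrix $\det(sI-F)\,T(s)$, since the two sets of
data depend linearly on each other. A map $\varphi$ on a set $\mathcal S$ of
transfer matrices is \emph{regular} if there are finitely many polynomial
functions $\delta_i$ without a common zero in $\mathcal S$, and polynomial maps
$\varphi_i$, such that $\varphi=\varphi_i/\delta_i$ at every point of
$\mathcal S$ where $\delta_i\ne0$.

If $K$ is not algebraically closed, then a regular map is a single quotient.
Indeed, after replacing $\delta_i,\varphi_i$ by $\delta_i^2,\delta_i\varphi_i$
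we have $\delta_i\varphi=\varphi_i$ on all of $\mathcal S$. With
$\delta=(\delta_i)$ this gives
\begin{equation}\label{single}
  \varphi=\frac{1}{\Phi(\delta)}\sum_i\Lambda_i(\delta)\,\varphi_i ,
  \qquad \Phi(\delta)\ne0\ \text{ on }\mathcal S .
\end{equation}

A \emph{formula} on $\mathcal S\subseteq\cT(F)$ is a regular map
$T\mapsto(G,H)$ satisfying \eqref{real}. We define $c(F)$ to be the least
number of subsets, each carrying a formula, that cover $\cT(F)$. Here $K,q,t$
are fixed, and the subsets are arbitrary. Consider a finite decision tree that
computes $(G,H)$ on $\cT(F)$ by field operations and branches on tests of any
kind. Each path yields a formula, so the tree has at least $c(F)$ leaves. A
\emph{straight-line program} is a fixed sequence of field operations on the
inputs and on constants from $K$, without any tests.

\subsection*{Modules}

We regard $K^n$ as a $K[s]$-module on which $s$ acts as $F$. Let
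$\varepsilon_{p,j}\in K^n$ be the last unit vector of the block $J(p^{k_j})$. A
family $(y_{p,j})$, $j\le r$, in a $K[s]$-module $Y$ will be called
\emph{independent} if $p^{k_j}\cdot y_{p,j}=0$ and if, for each $p$, the
\emph{leading vectors}
\[
  p^{k_j-1}\cdot y_{p,j},\qquad j=1,\dots,r,
\]
are linearly independent over $L_p$. In that case
$\varepsilon_{p,j}\mapsto y_{p,j}$ defines an injective homomorphism
$\Psi:K^n\to Y$. For a nonzero kernel would contain a nonzero element
annihilated by some $p$, and such an element is an $L_p$-combination of the
leading vectors of the $\varepsilon_{p,j}$.

The strictly proper vectors with $q$ entries form a $K[s]$-module under
$s\cdot y=\pi_-(sy)$. We identify the vectors annihilated by $p$ with $L_p^q$,
letting $\pi_-(h/p)$ correspond to $h \bmod p$. The submodule
\[
  Y(T)=\{\pi_-(Tw):\ w\in K^t[s]\}
\]
is the state space of the shift realization of Fuhrmann (1976). We recall its
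basic properties.

\begin{lemma}\label{lemY}
{\rm(a)} If $(A,G,H)$ is a minimal realization of $T$, then
$x\mapsto H(sI-A)^{-1}x$ is a module isomorphism of its state space onto
$Y(T)$. In particular, $T\in\cT(F)$ if and only if $Y(T)$ is isomorphic to the
module $K^n$.

{\rm(b)} Let $T\in\cT(F)$, and let $\Psi$ belong to an independent family in
$Y(T)$. Write $\Psi$ as a rational $q\times n$ matrix and let $H$ be its
coefficient of $s^{-1}$. Then $\Psi G=T$ has a unique constant solution $G$,
and \eqref{real} holds.
\end{lemma}

\begin{proof}
(a) We have $\pi_-\bigl(s^iH(sI-A)^{-1}\bigr)=H(sI-A)^{-1}A^i$, so the map is a
homomorphism. Its image is $Y(T)$ by reachability, and it is injective by
observability.

(b) The map $\Psi$ is an isomorphism because the dimensions agree. Take any
minimal realization $(F,G_0,H_0)$. By (a), $\Psi=H_0(sI-F)^{-1}S$ for an
invertible $S$ commuting with $F$. Hence $H=H_0S$ and $G=S^{-1}G_0$.
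\end{proof}

For $T\in\cT(F)$ and $f=p^k$ we put
\[
  W_f(T)=p^{k-1}\cdot\{y\in Y(T):\ p^k\cdot y=0\}\ \subseteq\ L_p^q .
\]
For every independent family in $Y(T)$, the leading vectors of the $y_{p,j}$
with $k_j\ge k$ form an $L_p$-basis of $W_f(T)$. Thus $W_f(T)$ has dimension
$m-\nu_f$.

\section{Realizations without case distinctions}

In this section $K$ is not special.

\begin{theorem}\label{thmA}
Let $K$ be a field that is not special. Fix $q$, $t$ and a type of order $n$.
There is a straight-line program with the following property. For every $F$ of
this type and every $T\in\cT(F)$, on input of $M_1,\dots,M_{2n}$ and the
coefficients of the polynomials $p$, it never divides by zero and returns $G$
and $H$ satisfying \eqref{real}. Its length is bounded by a polynomial in
$n,q,t$ that depends only on $K$. In particular,
\[
  c(F)=1 .
\]
\end{theorem}

Over a finite field the equality $c(F)=1$ is no surprise, since every function
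on $\cT(F)$ is polynomial. The interest lies in infinite fields such as
$\mathbb Q$. The length counts field operations, and we make no claim about the
size of intermediate numbers or about numerical stability.

We prepare the proof with two lemmas. The first replaces the search for a pivot
by a polynomial.

\begin{lemma}\label{lempivot}
For all $N,N'$ there is a polynomial map $\sigma:K^{N\times N'}\to K^{N'}$ such
that
\[
  Z\sigma(Z)\ne0\qquad\text{for every }Z\ne0 .
\]
It can be evaluated with a number of ring operations polynomial in $N,N'$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemab} there are anisotropic binary forms $a,b$ with
$a(x,0)=x^{e+1}$ and $b(x,0)=x^e$. Choose forms $a_1,a_2,\hat a$ of degree $e$
such that
\[
  a=xa_1+ya_2,\qquad a=xb+y\hat a ,
\]
and put $\alpha=(a_1,a_2)^T$.

First let $N'=2$, and let $z_1,\dots,z_N$ be the rows of $Z$. Define
\[
  \beta=\bigl(b(z_1),\dots,b(z_N)\bigr)^T,\qquad
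  w=\binom{w_1}{w_2}=\sum_{i=1}^N\Lambda_i(\beta)\,\alpha(z_i).
\]
Let $\phi$ be the value of $\Phi$ at the vector of all $2\times2$ minors of
$Z$, with $\phi=0$ if $N=1$. Thus $\phi\ne0$ exactly when $Z$ has rank $2$. Put
$g=b(w_2,\phi)$ and
\begin{equation}\label{sigma}
  \sigma(Z)=b(w_1,g)\binom{w_1}{w_2}+(g-w_2^e)\,\hat a(w_1,g)\binom10 .
\end{equation}

Suppose $Z$ has rank $1$. Then $z_i=\gamma_iz$ for a nonzero row $z$ and
scalars $\gamma_i$, not all zero. Since $\alpha$ and $b$ have the same degree,
$\alpha(z_i)=\beta_i\,\alpha(z)/b(z)$. Therefore
\[
  w=\Phi(\beta)\frac{\alpha(z)}{b(z)},\qquad
  zw=\Phi(\beta)\frac{a(z)}{b(z)}\ne0 ,
\]
and so $Zw\ne0$. Moreover $\phi=0$ and $g=w_2^e$. Hence $(w_1,g)\ne0$, and
$\sigma(Z)$ is a nonzero multiple of $w$.

Suppose $Z$ has rank $2$. It suffices to show $\sigma(Z)\ne0$. From $\phi\ne0$
we get $g\ne0$ and $b(w_1,g)\ne0$. If $w_2\ne0$, the second entry of
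\eqref{sigma} is nonzero. If $w_2=0$, the first entry is
\[
  w_1b(w_1,g)+g\,\hat a(w_1,g)=a(w_1,g)\ne0 .
\]

For general $N'$ define columns $x_1=Ze_1$ and
\[
  x_j=(x_{j-1},Ze_j)\,\sigma(x_{j-1},Ze_j),\qquad j=2,\dots,N' .
\]
By induction, $x_j$ is a combination of the first $j$ columns of $Z$ with
polynomial coefficients, and $x_j\ne0$ unless these columns all vanish. Let
$\sigma(Z)$ be the coefficient vector of $x_{N'}$. It is obtained from $N'-1$
evaluations of \eqref{sigma}, which gives the bound on the number of
operations.
\end{proof}

The second lemma is the rank reduction of Wedderburn (1934), with pivots
supplied by $\sigma$.

\begin{lemma}\label{lemelim}
For all $N,N',\rho$ there is a straight-line program, of length polynomial in
$N,N'$, which for every $Z\in K^{N\times N'}$ of rank $\rho$ computes a basis
of $\im Z$ and a matrix $Z^-$ with $ZZ^-Z=Z$, without dividing by zero.
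\end{lemma}

\begin{proof}
For $\rho=0$ take the empty basis and $Z^-=0$. For $\rho>0$ put
\[
  v=\sigma(Z),\qquad x=Zv,\qquad u=\Lambda(x)/\Phi(x),\qquad Z_1=Z-xuZ .
\]
Then $ux=1$, $uZ_1=0$ and $Z_1=(I-xu)Z=Z(I-vuZ)$. It follows that
$\im Z=Kx\oplus\im Z_1$, so $Z_1$ has rank $\rho-1$. Apply the program for
$\rho-1$ to $Z_1$, adjoin $x$ to the resulting basis, and set
\[
  Z^-=vu+(I-vuZ)\,Z_1^-\,(I-xu).
\]
Then $ZZ^-Z=xuZ+Z_1Z_1^-Z_1=Z$.
\end{proof}

Note that $\ker Z=\im(I-Z^-Z)$ and $\im Z=\ker(I-ZZ^-)$. If $Z$ has full column
rank or full row rank, then $Z^-$ is a left or a right inverse, respectively.

\begin{proof}[Proof of Theorem \ref{thmA}]
\emph{Step 1.} We carry out the construction of Ho and Kalman (1966). The block
matrices
\[
  \mathcal H=(M_{i+j-1})_{i,j=1}^n,\qquad \mathcal H'=(M_{i+j})_{i,j=1}^n
\]
factor as $\mathcal H=\mathcal O\mathcal R$ and
$\mathcal H'=\mathcal OF\mathcal R$. Here $\mathcal O$ and $\mathcal R$ are the
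observability and reachability matrices of a minimal realization, and both have
rank $n$. By Lemma \ref{lemelim} compute a matrix $X$ whose columns are a basis
of $\im\mathcal H$, and then
\[
  X_1=X^-\mathcal H,\qquad A=X^-\mathcal H'X_1^- .
\]
We have $X=\mathcal OS_0$ for an invertible $S_0$, whence
$X_1=S_0^{-1}\mathcal R$ and $A=S_0^{-1}FS_0$. Let $H_0$ consist of the first
$q$ rows of $X$, and $G_0$ of the first $t$ columns of $X_1$. Then
$(A,G_0,H_0)$ is a minimal realization of $T$. The program for this step
depends only on $n,q,t$.

\emph{Step 2.} Let $s$ act as $A$. We construct an independent family for this
action. Fix $p$ and put $P=p(A)$. The ranks of the powers of $P$ are determined
by the type. Let $j\le r$, and suppose that $y_i\in\ker P^{k_i}$, $i<j$, have
been found with $L_p$-independent leading vectors. The matrix $U_j$ with
columns
\[
  A^{h}P^{k_i-1}y_i,\qquad i<j,\quad 0\le h<d,
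\]
has rank $d(j-1)$, and its image is the $L_p$-span of those leading vectors.
Compute
\[
  E_j=I-(P^{k_j})^-P^{k_j},\qquad Z_j=(I-U_jU_j^-)\,P^{k_j-1}E_j ,
\]
where $U_1U_1^-=0$. The image of $P^{k_j-1}E_j$ is $P^{k_j-1}\ker P^{k_j}$. Its
dimension over $K$ is $d\cdot\#\{i:k_i\ge k_j\}\ge dj$, so it is not contained
in $\im U_j$. Hence $Z_j\ne0$. The vector
\[
  y_j=E_j\,\sigma(Z_j)
\]
lies in $\ker P^{k_j}$, and $P^{k_j-1}y_j\notin\im U_j$ by Lemma
\ref{lempivot}. This continues the induction.

\emph{Step 3.} The family of Step 2, taken for all $p$, defines an invertible
matrix $S$ with $AS=SF$ and $S\varepsilon_{p,j}=y_{p,j}$. It maps the basis
$F^h\varepsilon_{p,j}$, $0\le h<dk_j$, to the vectors $A^hy_{p,j}$. Thus $S$
and $S^{-1}$ are computed by two matrix inversions, for which we use Lemma
\ref{lemelim}. Return $G=S^{-1}G_0$ and $H=H_0S$.

The two lemmas are applied $O(n)$ times, to matrices with at most $n\max(q,t)$
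rows and columns. In each application of Lemma \ref{lemelim} the rank is fixed
by the type. Hence the whole computation is one straight-line program of
polynomial length.
\end{proof}

Steps 2 and 3 alone transform any square matrix with known elementary divisors
into Jacobson normal form, again without a test.

\section{A lower bound over special fields}

For a partition $\lambda$ of the integer $|\lambda|$, let $\tau(\lambda)$ be
the number of standard Young tableaux of shape $\lambda$. It divides
$|\lambda|!$, and it equals $1$ if $\lambda$ is empty, a single row or a single
column. Suppose $\lambda$ has at most $\mu$ parts. By the formula of Frobenius
(Fulton and Harris 1991: Section 4.1), $\tau(\lambda)$ is the coefficient of
$\prod_{i=1}^\mu x_i^{\lambda_i+\mu-i}$ in
\begin{equation}\label{frob}
  (x_1+\dots+x_\mu)^{|\lambda|}\prod_{1\le i<j\le\mu}(x_i-x_j).
\end{equation}

\begin{theorem}\label{thmB}
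Let $K$ be $\ell$-special. For each $f$ let $\lambda_f$ be a partition with at
most $\mu_f$ parts, each at most $\nu_f$, such that $\ell$ does not divide
$\tau(\lambda_f)$. Then
\[
  c(F)\ \ge\ 1+\sum_f|\lambda_f| .
\]
In particular, $c(F)\ge1+\sum_f\nu_f$ over every special field.
\end{theorem}

The last statement is the case where each $\lambda_f$ is a single row. For the
$1\times1$ matrix $F=(0)$ it says that at least $m$ formulas are needed to
write the $q\times t$ matrices of rank one as a column times a row.

Given too few formulas, we shall find a transfer matrix on which all of them
fail. It will come from the following known consequence of B\'ezout's theorem.

\begin{lemma}\label{lembez}
Let $K$ be $\ell$-special. Let $g_1,\dots,g_N$ be polynomials over $K$ in
finitely many groups of variables $v_j$, where $v_j$ has $n_j$ entries. Assume
that $g_i$ is homogeneous of degree $d_{ij}$ in $v_j$, the zero polynomial
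being allowed. If
\[
  \prod_{i=1}^N\Bigl(\sum_jd_{ij}x_j\Bigr)
\]
contains a monomial $\prod_jx_j^{h_j}$ with all $h_j<n_j$ and with coefficient
prime to $\ell$, then the $g_i$ have a common zero over $K$ with all $v_j\ne0$.
\end{lemma}

\begin{proof}
Adjoin $n_j-1-h_j$ linear forms in $v_j$ for each $j$. The enlarged system is a
section of a direct sum $E$ of line bundles on $\prod_j\mathbb P^{n_j-1}_K$,
and the rank of $E$ equals the dimension of this variety. The degree of the top
Chern class of $E$ is the coefficient in question. Over any field, the top
Chern class is represented by a cycle supported on the zero scheme of any given
section, whatever the dimension of that scheme (Fulton 1998: Proposition 14.1).
Hence the zero scheme has a closed point of degree prime to $\ell$. As $K$ is
$\ell$-special, this point is rational.
\end{proof}

Assume for the moment that $K$ is $\ell$-special and not algebraically closed.
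Then Lemma \ref{lemPhi} applies, and $\ell$ divides $\deg\Phi$. We view $L_p$
as the vector space $K^d$. The norm $\mathrm N:L_p\to K$ is an anisotropic form
of degree $d$. By the Cayley--Hamilton theorem, $\mathrm N(x)=x^\#x$ for a
polynomial map $x\mapsto x^\#\in L_p$ that is homogeneous of degree $d-1$. No
separability is needed here. For a nonzero column
$v=(\xi_1,\dots,\xi_m)^T\in L_p^m$ put $z=(\mathrm N(\xi_i))_i\in K^m$ and
\[
  \Delta(v)=\Phi(z),\qquad
  v^*=\frac1{\Delta(v)}
  \bigl(\Lambda_1(z)\xi_1^\#,\dots,\Lambda_m(z)\xi_m^\#\bigr).
\]
Then $\Delta$ is an anisotropic form in the $dm$ coordinates of $v$ over $K$,
and its degree is divisible by $\ell$. The row $v^*$ is homogeneous of degree
$-1$ in these coordinates, and $v^*v=1$.

Let $\mathbf v=(v_{p,j})$ be a family of nonzero vectors $v_{p,j}\in L_p^m$,
one for each block of $F$. A tilde denotes the polynomial representative of
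degree less than $d$. Columns and rows are padded with zeros to length $q$ or
$t$ where necessary. Define
\begin{equation}\label{Tv}
  T(\mathbf v)=\sum_{p,j}\pi_-\Bigl(\wt v_{p,j}\,\frac1{p^{k_j}}\,
  \wt{v^*_{p,j}}\Bigr).
\end{equation}
The summands are rank one terms of the kind realized by Ito, Schmale and Wimmer
(2001: Theorem 4.1). Each is $K$-bilinear in $v_{p,j}$ and $v_{p,j}^*$. Hence
the Markov parameters of $T(\mathbf v)$ are rational functions of $\mathbf v$,
homogeneous of degree $0$ in each $v_{p,j}$, whose denominators are products of
the $\Delta(v_{p,j})$.

For any $H\in K^{q\times n}$ the vector
\[
  \eta_{p,j}(H)=p^{k_j-1}\cdot H(sI-F)^{-1}\varepsilon_{p,j}
\]
is annihilated by $p$. It thus lies in $L_p^q$, and it depends $K$-linearly on
$H$. For $f=p^k$ put
\[
  \theta_f(\mathbf v,H)=\det\bigl(v_{p,i}^*\,\eta_{p,j}(H)\bigr)_{i,j\in B_f}
  \ \in L_p .
\]

\begin{lemma}\label{lemtheta}
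Assume that
\begin{equation}\label{orth}
  v_{p,j}^*\,v_{p,i}=0\qquad\text{for all $p$ and all }i<j\le r .
\end{equation}
Then $T(\mathbf v)\in\cT(F)$. If $(F,G,H)$ is a realization of $T(\mathbf v)$,
then $\theta_f(\mathbf v,H)\ne0$ for every $f$.
\end{lemma}

\begin{proof}
For each $p$ the matrix $(v_{p,i}^*v_{p,j})_{i,j}$ is triangular with ones on
the diagonal. So the columns $v_{p,j}$ are linearly independent over $L_p$, and
so are the rows $v_{p,j}^*$. The vectors $y_{p,j}=\wt v_{p,j}/p^{k_j}$
therefore form an independent family with leading vectors $v_{p,j}$. For
$w\in K^t[s]$ we have
\[
  \pi_-\bigl(T(\mathbf v)w\bigr)
  =\sum_{p,j}\bigl(\wt{v^*_{p,j}}\,w\bigr)\cdot y_{p,j}.
\]
For each $p$ the matrix with rows $\wt{v^*_{p,j}}$ has an $r\times r$ minor
prime to $p$, which is a unit modulo $p^{k_1}$. By the Chinese remainder
theorem, the residues of the $\wt{v^*_{p,j}}\,w$ modulo $p^{k_j}$ can be
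prescribed arbitrarily. Thus the $y_{p,j}$ generate $Y(T(\mathbf v))$, and
$T(\mathbf v)\in\cT(F)$ by Lemma \ref{lemY}.

A realization $(F,G,H)$ is now minimal, so the vectors
$H(sI-F)^{-1}\varepsilon_{p,j}$ form a second independent family in
$Y(T(\mathbf v))$. Let $f=p^k$, and let $W'$ be the span of the $v_{p,j}$ with
$k_j>k$. This space is zero or equal to $W_{f'}(T(\mathbf v))$, where $f'$ is
the next higher power of $p$ among the elementary divisors. Hence both
$(v_{p,j})_{j\in B_f}$ and $(\eta_{p,j}(H))_{j\in B_f}$ are bases of
$W_f(T(\mathbf v))/W'$. By \eqref{orth} the rows $v_{p,i}^*$, $i\in B_f$,
vanish on $W'$, and their values on the first basis form a matrix of
determinant $1$. Their values on the second basis therefore form an invertible
matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
\emph{Case 1: $K$ is not algebraically closed.} Suppose that
$c(F)\le\sum_f|\lambda_f|$. Repeating sets if necessary, we may cover $\cT(F)$
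by sets $\mathcal S_{f,\kappa}$, $1\le\kappa\le|\lambda_f|$, each carrying a
formula. By \eqref{single}, the output matrix on $\mathcal S_{f,\kappa}$ is
$H_{f,\kappa}(T)/\delta_{f,\kappa}(T)$, where numerator and denominator are
polynomial and $\delta_{f,\kappa}$ has no zero in $\mathcal S_{f,\kappa}$.
Consider the equations \eqref{orth} together with
\begin{equation}\label{fail}
  \theta_f\bigl(\mathbf v,H_{f,\kappa}(T(\mathbf v))\bigr)=0
  \qquad\text{for all }f,\kappa .
\end{equation}
They have no solution with all $v_{p,j}\ne0$. Indeed, for a solution
$\mathbf v$ the matrix $T(\mathbf v)$ would lie in some
$\mathcal S_{f,\kappa}$. Then $H_{f,\kappa}(T(\mathbf v))$ would be a nonzero
multiple of the output matrix of a realization, and \eqref{fail} would
contradict Lemma \ref{lemtheta}.

We now show that Lemma \ref{lembez} yields a solution. Each equation has values
in $L_p$ and amounts to $d$ equations over $K$. Those from \eqref{orth} have
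degree $1$ in $v_{p,i}$ and degree $-1$ in $v_{p,j}$. Those from \eqref{fail}
have degree $-1$ in each $v_{p,j}$ with $j\in B_f$. All other degrees are zero.
Multiplication by sufficiently high powers of the $\Delta(v_{p,j})$ makes the
equations polynomial. It changes neither their solutions nor their degrees
modulo $\ell$. Hence the product in Lemma \ref{lembez} is congruent modulo
$\ell$ to $\pm\prod_p\Theta_p^{\,d}$, where
\[
  \Theta_p=\prod_{i<j\le r}(x_{p,i}-x_{p,j})
  \prod_{f=p^k}\Bigl(\sum_{j\in B_f}x_{p,j}\Bigr)^{|\lambda_f|}.
\]
The degree $d$ is a power of $\ell$. So, modulo $\ell$, the polynomial
$\Theta_p^{\,d}$ arises from $\Theta_p$ by multiplying all exponents by $d$.
The group $v_{p,j}$ has $dm$ variables, and different $\Theta_p$ have no
variable in common. It therefore suffices to find in each $\Theta_p$ a monomial
with all exponents less than $m$ and with coefficient prime to $\ell$.

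Give $x_{p,j}$ the weight $-k_j$. If $i<j$ lie in different sets $B_f$, the
term of highest weight in $x_{p,i}-x_{p,j}$ is $-x_{p,j}$. There are
$m-\mu_f-\nu_f$ indices preceding $B_f$. Thus the part of highest weight of
$\Theta_p$ is, up to sign, the product over $f=p^k$ of
\[
  \Bigl(\prod_{j\in B_f}x_{p,j}\Bigr)^{m-\mu_f-\nu_f}
  \Bigl(\sum_{j\in B_f}x_{p,j}\Bigr)^{|\lambda_f|}
  \prod_{\substack{i,j\in B_f\\ i<j}}(x_{p,i}-x_{p,j}).
\]
These factors involve disjoint sets of variables. By \eqref{frob}, the factor
belonging to $f$ contains a monomial with coefficient $\tau(\lambda_f)$ whose
exponents are at most
\[
  (m-\mu_f-\nu_f)+(\nu_f+\mu_f-1)=m-1 .
\]
The product of these monomials is the one required, and we have reached a
contradiction.

\emph{Case 2: $K$ is algebraically closed.} Choose a prime $\ell'$ that exceeds
all $|\lambda_f|$ and differs from the characteristic. It divides no
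$\tau(\lambda_f)$. Let $x$ be an indeterminate. In an algebraic closure of
$K(x)$, let $K'$ be the fixed field of a Sylow $\ell'$-subgroup of the group of
automorphisms over $K(x)$. Then $K'$ is $\ell'$-special. Its elements have
degree prime to $\ell'$ over $K(x)$, so $s^{\ell'}-x$ has no root in $K'$. Case
1 therefore applies to $K'$, over which $F$ has the same elementary divisors.
It remains to show that $c(F)$ is no larger over $K'$ than over $K$.

Take $c(F)$ formulas covering $\cT(F)$ over $K$, each given by finitely many
quotients. Say that $T$ \emph{obeys} a formula if at least one of its
denominators is nonzero at $T$, and all its quotients with nonzero denominator
agree at $T$ and satisfy \eqref{real}. For $T\in\cT(F)$, condition \eqref{real}
only requires equality of the first $2n$ Markov parameters. Consider the pairs
$(G,H)$ such that $(F,G,H)$ is minimal and its transfer matrix obeys none of
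the formulas. They are described by a finite Boolean combination of polynomial
equations over $K$, which has no solution in $K$. By Hilbert's Nullstellensatz
it has none in any extension field. So the same formulas cover $\cT(F)$ over
$K'$.
\end{proof}

\section{The exact number of cases}

Let $\tau(\mu,\nu)$ be the value of $\tau$ at the partition with $\mu$ parts
equal to $\nu$. By the hook length formula,
\[
  \tau(\mu,\nu)=(\mu\nu)!\,\prod_{i=0}^{\mu-1}\frac{i!}{(\nu+i)!}\, .
\]

\begin{theorem}\label{thmC}
Over every field, $c(F)\le1+D(F)$. If $K$ is $\ell$-special and $\ell$ divides
none of the numbers $\tau(\mu_f,\nu_f)$, then
\[
  c(F)=1+D(F).
\]
In particular, equality holds if $K$ is algebraically closed, or if $K$ is
special and $F$ has no repeated elementary divisor. Over every special field,
$c(F)=1$ if and only if $D(F)=0$.
\end{theorem}

For the upper bound we need a formula that is valid when the spaces $W_f(T)$
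are in general position. Call a subspace of dimension $h$ in a space of columns
\emph{transversal} if its projection onto the first $h$ coordinates is
bijective.

\begin{lemma}\label{lemchart}
Let $q=m$. There is a formula on the set $\mathcal S$ of those $T\in\cT(F)$ for
which all $W_f(T)$ are transversal.
\end{lemma}

\begin{proof}
Let $T\in\mathcal S$. We single out one independent family in $Y(T)$ by linear
conditions. Fix $p$, and let $Y_p$ be the $p$-primary component of $Y(T)$. Each
entry of a vector $y\in Y_p$ has a unique finite expansion
$\sum_{h\ge1}g_hp^{-h}$ with $\deg g_h<d$. For $i\le r$ let $\rho_i(y)$ be the
sum of the terms with $h\le k_i$ in the $i$-th entry. The map
$\rho=(\rho_1,\dots,\rho_r)^T$ is $K$-linear, and its target space has
dimension $d\sum_ik_i=\dim Y_p$.

Start from any independent family in $Y(T)$, and write its members in $Y_p$ as
$u_i/p^{k_i}$ with $u_i\in K^m[s]$. Given $j\le r$, let
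$h=\#\{i:k_i\ge k_j\}\ge j$. The vectors $\pi_-(u_i/p^{k_j})$, $i\le h$, lie in
$Y_p$ and are annihilated by $p^{k_j}$. By transversality, the first $h$ rows
of $(u_1,\dots,u_h)$ form a matrix that is invertible modulo $p$, hence modulo
$p^{k_j}$. A suitable $K[s]$-combination of these vectors is therefore an
element $y_j'\in Y_p$ with
\begin{equation}\label{echelon}
  p^{k_j}\cdot y_j'=0,\qquad
  y_j'=(\underbrace{0,\dots,0}_{j-1},\,p^{-k_j},*,\dots,*)^T .
\end{equation}
The leading vectors of $y_1',\dots,y_r'$ are in echelon form. Comparing
dimensions, we get $Y_p=\bigoplus_jK[s]\cdot y_j'$.

Let $y=\sum_ig_i\cdot y_i'\ne0$, and let $i$ be the first index with
$g_i\cdot y_i'\ne0$. The first $i-1$ entries of $y$ vanish, and the $i$-th
entry is $\pi_-(g_ip^{-k_i})=\rho_i(y)\ne0$. Thus $\rho$ is injective, hence
bijective. The same observation shows that $y_{p,j}=\rho^{-1}(p^{-k_j}e_j)$ is
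of the form $y_j'+\sum_{i>j}g_i\cdot y_i'$. So $y_{p,j}$ also has the
properties \eqref{echelon}. Consequently $(y_{p,j})$ is an independent family,
and $y_{p,j}$ is the unique solution of
\begin{equation}\label{linsys}
  y\in Y(T),\qquad p^{k_j}\cdot y=0,\qquad\rho(y)=p^{-k_j}e_j .
\end{equation}
Lemma \ref{lemY}(b) now assigns a pair $(G,H)$ to each $T\in\mathcal S$.

It remains to check regularity. The Hankel matrix $\mathcal H$ has rank $n$.
Its columns consist of the first $n$ Laurent coefficients of the columns of
$\pi_-(s^iT)$, $0\le i<n$. Wherever a given $n\times n$ minor of $\mathcal H$
is nonzero, the corresponding $n$ columns form a basis of $Y(T)$ whose Laurent
coefficients are polynomial functions of $T$. An element of $Y(T)$ is zero if
its first $n$ Laurent coefficients are zero, and $\rho$ is a fixed linear
function of finitely many Laurent coefficients. In this basis, \eqref{linsys}
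is therefore a finite linear system with polynomial coefficients and a unique
solution. Cramer's rule gives the solution wherever a chosen maximal minor is
nonzero. The same applies to $\Psi G=T$. There are finitely many choices of
minors, and at each $T\in\mathcal S$ at least one is available.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Theorem \ref{thmA} we may assume that $K$ is infinite. Since $F^T$ is
similar to $F$, we may pass to $T^T$ and assume $q=m$. Embed each $L_p$ in an
algebraic closure $\overline K$. For $T\in\cT(F)$ and fixed $p$, the spaces
$W_{p^k}(T)$ span a flag in $\overline K^m$. Taking all $p$ we obtain a point
of a product $\mathcal X$ of flag varieties, and
\[
  \dim\mathcal X=\sum_f\mu_f\nu_f=D(F).
\]
For $\Gamma\in GL_m(\overline K)$ let $\mathcal X_\Gamma$ be the open set of
points all of whose subspaces become transversal after multiplication by
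$\Gamma$. Given finitely many points of $\mathcal X$, the matrices $\Gamma$ for
which $\mathcal X_\Gamma$ contains them form a nonempty open subset of
$GL_m(\overline K)$. This subset meets $GL_m(K)$ because $K$ is infinite.

Choose $\Gamma_0,\Gamma_1,\dots\in GL_m(K)$ successively, so that
$\mathcal X_{\Gamma_i}$ meets every irreducible component of the closed set not
yet covered. The dimension of that set drops at each step. Hence
$\mathcal X_{\Gamma_0},\dots,\mathcal X_{\Gamma_{D(F)}}$ cover $\mathcal X$. As
$W_f(\Gamma T)=\Gamma W_f(T)$, the sets $\Gamma_i^{-1}\mathcal S$ cover
$\cT(F)$. On $\Gamma_i^{-1}\mathcal S$ we apply Lemma \ref{lemchart} to
$\Gamma_iT$ and multiply the output matrix by $\Gamma_i^{-1}$. This proves
$c(F)\le1+D(F)$.

The reverse inequality follows from Theorem \ref{thmB} with rectangular
partitions $\lambda_f$. If $K$ is algebraically closed we may take any prime
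$\ell>D(F)$. If no elementary divisor is repeated, then $\mu_f=1$ and
$\tau(\mu_f,\nu_f)=1$. Finally, $D(F)>0$ implies $\sum_f\nu_f>0$, and then
$c(F)\ge2$ over every special field.
\end{proof}

The dependence on the field remains if we give up the normal form.

\begin{corollary}\label{corHK}
Let $n\ge1$ and $q,t\ge2$. There is a regular map assigning a minimal
realization to every $q\times t$ transfer matrix of McMillan degree $n$ over
$K$ if and only if $K$ is not special.
\end{corollary}

\begin{proof}
If $K$ is not special, use Step 1 of the proof of Theorem \ref{thmA}.
Conversely, suppose that such a map exists. For $R\in K^{q\times t}$ of rank
one, apply it to
\[
  T=\frac Rs+\pi_-\frac{e_1e_1^T}{(s-1)^{n-1}},
\]
which has degree $n$, and call the result $(A,G,H)$. Let $\omega$ be the row
with entries
\[
  \omega_j=\det\bigl(Ge_j,\,AGe_1,\dots,A^{n-1}Ge_1\bigr),\qquad j=1,\dots,t .
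\]
A change of basis multiplies $\omega$ by a nonzero scalar. So we may evaluate
$\omega$ on the direct sum of minimal realizations of the two summands. There
$A=\diag(0,A_0)$ with $A_0$ invertible, the first row of $G$ spans the row
space of $R$, and $AGe_1,\dots,A^{n-1}Ge_1$ is a basis of the second summand.
Hence $\omega$ spans the row space of $R$. We obtain $R=h\omega$, where
$h=Re_j/\omega_j$ whenever $\omega_j\ne0$. This is a formula on $\cT(F)$ for
the $1\times1$ matrix $F=(0)$. Since $D(F)=m-1>0$, Theorem \ref{thmC} shows
that $K$ is not special.
\end{proof}

\section{Examples}

\noindent(1.) \underline{A closed formula over $\mathbb Q$}

\smallskip\noindent
Let $q=t=2$ and $F=(0)$, so that $T=R/s$ with $R=(r_{ij})$ of rank one. Take
$a=x^3-2y^3$ and $b=x^2+y^2$. If $R=hg$ with a column $h$ and a row $g$, then
\[
  H=h\,\frac{a(g)}{b(g)},\qquad G=\frac{b(g)}{a(g)}\,g
\]
do not depend on the factorization, and $HG=R$. Multiply numerator and
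denominator by $b(h)$ in the first fraction and by $a(h)$ in the second. This
gives
\[
  H=\frac{(r_{11}^2+r_{21}^2)\dbinom{r_{11}}{r_{21}}
        -2(r_{12}^2+r_{22}^2)\dbinom{r_{12}}{r_{22}}}
        {r_{11}^2+r_{12}^2+r_{21}^2+r_{22}^2}
\]
and
\[
  G=\frac{(r_{11}^2+r_{12}^2)\,(r_{11},r_{12})
        -2(r_{21}^2+r_{22}^2)\,(r_{21},r_{22})}
        {r_{11}^3-2r_{12}^3-2r_{21}^3+4r_{22}^3}\, .
\]
The denominators equal $b(h)b(g)$ and $a(h)a(g)$. They vanish at no rational
matrix of rank one. The second one does vanish at real matrices of rank one,
and over $\mathbb R$ two formulas are necessary.

\bigskip
\noindent(2.) \underline{One type over several fields}

\smallskip\noindent
Let $q=t=3$, $p=s^2+s+2$ and $F=\diag\bigl(J(p^2),J(p)\bigr)$. The exponents
are $2,1,0$, so $D(F)=3$. Over $\mathbb Q$ one formula suffices. Over
$\mathbb R$ exactly four are needed. Over $\mathbb C$ the polynomial $p$
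splits, each root contributes three pairs to \eqref{count}, and the Jordan form
of $F$ requires exactly seven.

Now replace $p$ by the inseparable polynomial $s^2-x$. One formula suffices
over $\mathbb Z_2(x)$. Over the separable closure of this field $p$ remains
irreducible, and exactly four are needed.

\bigskip
\noindent(3.) \underline{A repeated elementary divisor over $\mathbb R$}

\smallskip\noindent
The divisibility condition in Theorem \ref{thmC} cannot be omitted. Let
$K=\mathbb R$, $q=t=4$ and $F=0\in\mathbb R^{2\times2}$. Then $\mu_f=\nu_f=2$,
$\tau(2,2)=2$ and $1+D(F)=5$. Here $T=R/s$ with $R$ of rank two. Let $Q$ be a
rotation of $\mathbb R^2$ by a right angle, and consider the four planes
\[
  \{(x,0)\},\qquad\{(0,x)\},\qquad\{(x,x)\},\qquad\{(x,Qx)\}
\]
in $\mathbb R^2\oplus\mathbb R^2$. A plane meeting the first three nontrivially
is spanned by $(x,0)$ and $(0,x)$ for some $x\ne0$. It meets the fourth only in
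$0$, because $Q$ has no real eigenvector. Choose $2\times4$ matrices
$\Gamma_1,\dots,\Gamma_4$ having the four planes as kernels. For every $R$,
some $\Gamma_i$ is injective on $\im R$. Then $G=\Gamma_iR$ has rank two, and
$H$ is the unique solution of $HG=R$. Hence $c(F)\le4$, while Theorem
\ref{thmB} gives $c(F)\ge3$.

We have not determined $c(F)$ in general when $K$ is $\ell$-special but not
algebraically closed and $\ell$ divides some $\tau(\mu_f,\nu_f)$.

\bigskip\bigskip
\noindent{\bf References}

\rf{\sc Behrend, F.}, 1940, \"Uber Systeme reeller algebraischer Gleichungen.
{\em Compositio Math.}, {\bf 7}, 1--19.

\rf{\sc Fuhrmann, P.A.}, 1976, Algebraic system theory: An analyst's point of
view. {\em J.~Franklin Inst.}, {\bf 301}, 521--540.

\rf{\sc Fulton, W.}, 1998, {\em Intersection Theory}, second edition (Berlin:
Springer).

\rf{\sc Fulton, W.}, and {\sc Harris, J.}, 1991, {\em Representation Theory: A
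First Course} (New York: Springer).

\rf{\sc Hazewinkel, M.}, 1977a, Moduli and canonical forms for linear dynamical
systems, II: The topological case. {\em Math. Systems Theory}, {\bf 10},
363--385.

\rf{\sc Hazewinkel, M.}, 1977b, Moduli and canonical forms for linear dynamical
systems, III: The algebraic-geometric case. {\em Geometric Control Theory},
edited by C.~Martin and R.~Hermann (Brookline: Math Sci Press).

\rf{\sc Hazewinkel, M.}, and {\sc Kalman, R.E.}, 1976, On invariants, canonical
forms and moduli for linear, constant, finite dimensional, dynamical systems.
{\em Lecture Notes in Economics and Mathematical Systems}, Vol.~131 (Berlin:
Springer), pp.~48--60.

\rf{\sc Helmke, U.}, 1985, The topology of a moduli space for linear dynamical
systems. {\em Comment. Math. Helv.}, {\bf 60}, 630--655.

\rf{\sc Hinrichsen, D.}, and {\sc Pr\"atzel-Wolters, D.}, 1989, A Jordan
canonical form for reachable linear systems. {\em Linear Algebra Appl.},
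{\bf 122--124}, 489--524.

\rf{\sc Ho, B.L.}, and {\sc Kalman, R.E.}, 1966, Effective construction of
linear state-variable models from input/output functions.
{\em Regelungstechnik}, {\bf 14}, 545--548.

\rf{\sc Ito, N., Schmale, W.}, and {\sc Wimmer, H.K.}, 2001, Minimal state
space realizations in Jacobson normal form. Posted in 2016 as arXiv:1601.00823.

\rf{\sc Kalman, R.E.}, 1965, Irreducible realizations and the degree of a
rational matrix. {\em J.~Soc. Ind. Appl. Math.}, {\bf 13}, 520--544.

\rf{\sc Pfister, A.}, 1995, {\em Quadratic Forms with Applications to Algebraic
Geometry and Topology} (Cambridge: Cambridge University Press).

\rf{\sc Roquette, P.}, 1973, Principal ideal theorems for holomorphy rings in
fields. {\em J.~Reine Angew. Math.}, {\bf 262/263}, 361--374.

\rf{\sc Schwarz, A.S.}, 1966, The genus of a fiber space. {\em Amer. Math. Soc.
Transl. (2)}, {\bf 55}, 49--140.

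\rf{\sc Smale, S.}, 1987, On the topology of algorithms, I.
{\em J.~Complexity}, {\bf 3}, 81--89.

\rf{\sc Wedderburn, J.H.M.}, 1934, {\em Lectures on Matrices} (New York:
American Mathematical Society).

\end{document}
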